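# A sharp minimax bound for a restricted mean in families with monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X$ be a real observation with mean $\theta\ge\theta_0>0$ and positive finite variance $\mathbb V(\theta)$, where $\mathbb V(\theta)/\theta^2\to\lambda<\infty$ as $\theta\to\infty$. For exponential families satisfying Karlin's condition, Marchand, Rancourt & Strawderman showed that $X/(1+\lambda)$ is minimax when squared error is normalized by its own risk, so that the minimax value is $1$. We determine how much of this survives if only a monotone likelihood ratio is assumed. The possible minimax values then fill exactly the interval
$$\left[\frac{\sqrt{1+\lambda}}{1+\sqrt{1+\lambda}}\,,\ 1\right].$$
Each value is attained by a totally positive family. For $\lambda>0$, Poisson mixtures with the negative binomial variance function come arbitrarily close to the lower endpoint when $\theta_0$ is large.

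*AMS 2020 subject classifications:* 62C20, 62C15, 62F10, 62F30

*Keywords and phrases:* B-splines; Minimax; Monotone likelihood ratio; Poisson mixtures; Restricted parameters; Self-minimaxity; Total positivity.

## 1. Introduction

A lower bound on a mean often leaves a linear estimator minimax. This is so for the normal model (Katz, 1961) and for the gamma and Poisson models (van Eeden, 1995, 2006). Invariance accounts for many such cases (Marchand & Strawderman, 2012). Marchand, Rancourt & Strawderman (2020), hereafter MRS, gave a general result for exponential families, in which the minimax estimator depends on the model only through the limiting coefficient of variation. They also considered Poisson mixtures (their Remark 3.2), where the same estimator is minimax among multiples of $X$. This raises the question of how far their theorem extends beyond exponential families.

Let $X$ have jointly measurable densities $p_\theta(x)$ with respect to a $\sigma$-finite measure on $\mathbb R$, with monotone likelihood ratio (MLR):
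$$p_\theta(x)\,p_{\theta'}(x')\ \ge\ p_\theta(x')\,p_{\theta'}(x)\qquad\text{for }\theta<\theta',\ x<x'. \tag{1.1}$$
Neither a common support nor continuity in $\theta$ is required. Write $\mathbb V(\theta)=\mathrm{Var}_\theta(X)$, $\lambda(\theta)=\mathbb V(\theta)/\theta^2$ and $R(\theta,\delta)=\mathbb E_\theta(\delta(X)-\theta)^2$.

Fix $\theta_0>0$. For $\lambda\in[0,\infty)$, let $\mathcal F_\lambda$ be the class of families $\{p_\theta:\theta\ge\theta_0\}$ that satisfy (1.1),
$$\mathbb E_\theta(X)=\theta,\qquad 0<\mathbb V(\theta)<\infty, \tag{1.2}$$
and $\lim_{\theta\to\infty}\lambda(\theta)=\lambda$. The quantity of interest is
$$\mathcal M=\inf_\delta\,\sup_{\theta\ge\theta_0}\frac{R(\theta,\delta)}{w_\lambda(\theta)},\qquad\text{where }\ w_\lambda(\theta)=R\Big(\theta,\frac X{1+\lambda}\Big)=\frac{\mathbb V(\theta)+\lambda^2\theta^2}{(1+\lambda)^2}. \tag{1.3}$$
Always $\mathcal M\le1$, and equality is what MRS call *self-minimaxity* of $X/(1+\lambda)$. Their Theorem 2.2 states that $\mathcal M=1$ for the natural exponential families in $\mathcal F_\lambda$ in which this estimator satisfies Karlin's admissibility condition.

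Our main result, Theorem 2.4, is that the set of values of $\mathcal M$ over $\mathcal F_\lambda$ is exactly
$$[\,c(\lambda),\,1\,],\qquad c(\lambda)=\frac{\sqrt{1+\lambda}}{1+\sqrt{1+\lambda}}. \tag{1.4}$$
Under MLR, nonlinear estimators can thus reduce the maximum risk by up to one half when $\lambda=0$, and by up to a fraction $\sqrt2-1$ when $\lambda=1$, but by no more. Strengthening MLR to total positivity of all orders does not shrink the interval. Weakening it to stochastic ordering leaves no positive lower bound.

Letting $\theta\to\infty$ shows that no affine estimator has normalized maximum risk below $1$. Hence $1/c(\lambda)=1+(1+\lambda)^{-1/2}$ is the largest possible ratio of affine minimax risk to minimax risk in $\mathcal F_\lambda$. Such ratios have been studied for particular models, notably bounded normal and Poisson means (Donoho, Liu & MacGibbon, 1990; Johnstone & MacGibbon, 1992). Also related is Chatterjee's (2014) theorem that convex-constrained least squares in the Gaussian sequence model is self-minimax up to a universal constant. Allowing convex penalties, Chen, Guntuboyina & Zhang (2017) placed that constant between $6.05\times10^{-6}$ and $1/2$. Those results are uniform in the dimension, whereas ours is one-dimensional and uniform in the model. We know of no earlier lower bound for (1.3) valid throughout $\mathcal F_\lambda$.

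The Cramér–Rao argument of MRS uses the fact that the Fisher information equals $1/\mathbb V(\theta)$, which is unavailable here. We use instead a prior that is stationary for the Markov chain in which the parameter is repeatedly replaced by its estimate. The proof draws on two known ideas. One is the existence of stationary laws for monotone chains (Hopenhayn & Prescott, 1992). The other is that, among estimators whose marginal law equals the prior, the best is obtained by optimal transport from the posterior mean and has at most twice the Bayes risk (Blau & Michaeli, 2018; Freirich, Michaeli & Meir, 2021). We prove the versions that we need.

Section 2.1 constructs the extremal families, Section 2.2 proves the lower bounds and (1.4), and Section 2.3 gives examples. Section 3 treats Poisson mixtures.

## 2. Main results

### 2.1. Non-minimaxity results

Let $\{t_j:j\in\mathbb Z\}$ be strictly increasing, and let $N_j$ be the normalized quadratic B-spline with knots $t_{j-1},t_j,t_{j+1},t_{j+2}$. For $\theta\in[t_j,t_{j+1}]$, only three of these nonnegative functions can be nonzero:
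$$N_{j-1}(\theta)=\frac{(t_{j+1}-\theta)^2}{(t_{j+1}-t_j)(t_{j+1}-t_{j-1})},\qquad N_{j+1}(\theta)=\frac{(\theta-t_j)^2}{(t_{j+1}-t_j)(t_{j+2}-t_j)},$$
and $N_j=1-N_{j-1}-N_{j+1}$.

We use two classical facts. First, the kernel $N_j(\theta)$ is totally positive: $\det[N_{j_k}(\theta_i)]\ge0$ whenever $\theta_1<\dots<\theta_n$ and $j_1<\dots<j_n$ (Karlin, 1968, Chapter 10; de Boor, 1976). Second, Marsden's (1970) identity holds:
$$\sum_i (z-t_i)(z-t_{i+1})\,N_i(\theta)=(z-\theta)^2 .$$
To check it for $\theta\in[t_j,t_{j+1}]$, note that both sides are monic quadratics in $z$ that agree at $t_j$ and $t_{j+1}$.

Let $\mathbb P_\theta(J=j)=N_j(\theta)$. Put $y_j=(t_j+t_{j+1})/2$, $Y=y_J$ and $H=(t_{J+1}-t_J)/2$. Comparing coefficients in Marsden's identity gives
$$\mathbb E_\theta(Y)=\theta,\qquad \mathrm{Var}_\theta(Y)=\mathbb E_\theta(H^2). \tag{2.1}$$
We now add noise to $Y$, keeping it small enough that $Y$ can be recovered.

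**Model A.** Take $t_j=j$, so that $\mathrm{Var}_\theta(Y)=1/4$. Choose $\sigma_j\in[0,1)$. Given $J=j$, let $X=y_j\pm\sigma_j/2$ with equal probabilities. Then $X$ lies in the cell $C_J$, where $C_j=[j,j+1)$. Moreover,
$$\mathbb E_\theta(X)=\theta,\qquad \mathbb V(\theta)=\{1+\mathbb E_\theta(\sigma_J^2)\}/4. \tag{2.2}$$

**Model B.** Take $\rho\in(0,1)$, $q=(1+\rho)/(1-\rho)$ and $t_j=q^j$. Then $H=\rho Y$, so (2.1) gives $\mathbb E_\theta(Y^2)=\theta^2/(1-\rho^2)$. Choose $\sigma_j\in[0,\rho)$. Given $J=j$, let
$$X=\frac{y_j}{1\pm\sigma_j}\qquad\text{with probabilities }\ \frac{1\pm\sigma_j}2 .$$
Then $X\in C_J$, where the cells $C_j=[\,y_j/(1+\rho),\ y_j/(1-\rho))$ partition $(0,\infty)$ in increasing order. Moreover,
$$\mathbb E_\theta(X)=\theta,\qquad \mathbb E_\theta(X^2)=\mathbb E_\theta\Big(\frac{Y^2}{1-\sigma_J^2}\Big). \tag{2.3}$$

In both models $J$, and hence $Y$, is a function of $X$. We will repeatedly use the identity
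$$c(\lambda)\,\frac{\lambda}{1+\lambda}=1-\frac1{\sqrt{1+\lambda}}. \tag{2.4}$$

**Theorem 2.1.** *Models A and B are totally positive, and in particular satisfy (1.1).*

**(a)** *Model A with $\sigma_j\equiv\sigma$ belongs to $\mathcal F_0$, and $R(\theta,Y)/w_0(\theta)\equiv1/(1+\sigma^2)$.*

**(b)** *Model B with $\sigma_j\equiv\sigma$ has $\lambda(\theta)\equiv\lambda$, where $1+\lambda=\{(1-\rho^2)(1-\sigma^2)\}^{-1}$. The estimator $\delta^*=(1-\rho^2)Y$ satisfies $R(\theta,\delta^*)=\rho^2\theta^2$, so that $R(\theta,\delta^*)/w_\lambda(\theta)\equiv\rho^2(1+\lambda)/\lambda$.*

**(c)** *For every $\lambda\ge0$ and $\theta_0>0$, some instance of Model A (if $\lambda=0$) or Model B (if $\lambda>0$) belongs to $\mathcal F_\lambda$ and has $\mathcal M\le c(\lambda)$.*

**Proof.** The probability mass function of $X$ has the form $N_{j(x)}(\theta)f(x)$, where $f\ge0$ and $j(x)$ is the index of the cell containing $x$. Since $j(x)$ is nondecreasing, total positivity is inherited from the B-splines.

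Part (a) follows from (2.2). In (b), the value of $\lambda$ follows from (2.3), and then $w_\lambda(\theta)=\lambda\theta^2/(1+\lambda)$. Also,
$$R(\theta,\delta^*)=(1-\rho^2)\theta^2-2(1-\rho^2)\theta^2+\theta^2=\rho^2\theta^2 .$$

For (c) with $\lambda>0$, take $\rho^2=1-(1+\lambda)^{-1/2}$ and $\eta=\rho^4\theta_0^2$. Choose each $\sigma_j$ so close to $\rho$ that
$$y_j^2\,\big\{(1-\rho^2)^{-1}-(1-\sigma_j^2)^{-1}\big\}\le\eta .$$
By (2.3), $\lambda\theta^2-\eta\le\mathbb V(\theta)\le\lambda\theta^2$. The family therefore belongs to $\mathcal F_\lambda$, and (2.4) gives $c(\lambda)w_\lambda(\theta)\ge\rho^2\theta^2-\eta$. Since $\delta^*$ has bias $-\rho^2\theta$, we have for $\theta\ge\theta_0$
$$R(\theta,\delta^*+\rho^2\theta_0)=\rho^2\theta^2-\rho^4\theta_0(2\theta-\theta_0)\le\rho^2\theta^2-\eta\le c(\lambda)\,w_\lambda(\theta).$$

For (c) with $\lambda=0$, note that $|Y-\theta|\le3/2$ in Model A. The function $y\mapsto e^{-y}+e^{-\theta-3/2}y$ is nonincreasing for $y\le\theta+3/2$, so $\mathrm{Cov}_\theta(Y,e^{-Y})\le-\frac14e^{-\theta-3/2}$. Hence, for $\theta\ge0$ and $\epsilon>0$,
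$$R(\theta,Y+\epsilon e^{-Y})\ \le\ \tfrac14-\tfrac\epsilon2e^{-\theta-3/2}+\epsilon^2e^{3-2\theta}\ \le\ \tfrac14-\eta e^{-\theta},$$
where $\eta=\frac\epsilon2e^{-3/2}-\epsilon^2e^3$. Fix $\epsilon$ so small that $\eta>0$, and choose $\sigma_j$ with $1-\sigma_j^2\le\eta e^{-j-2}$. The variance is bounded, so the family belongs to $\mathcal F_0$. Since $J\ge\theta-2$, (2.2) gives $\mathbb V(\theta)/2\ge\frac14-\eta e^{-\theta}$. Thus $\mathcal M\le1/2$. $\square$

### 2.2. Minimax lower bounds

We need two standard consequences of (1.1) (e.g., Karlin & Rubin, 1956).

**(M1)** If $\theta<\theta'$, $B$ is a Borel set and $g\ge0$ is nondecreasing, then
$$\mathbb P_{\theta'}(B)\;\mathbb E_\theta\{g(X)\mathbb I_B(X)\}\ \le\ \mathbb P_\theta(B)\;\mathbb E_{\theta'}\{g(X)\mathbb I_B(X)\}.$$
The inequality is reversed for nonincreasing $g\ge0$. In particular, the family is stochastically increasing.

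**(M2)** For any compactly supported prior, the posterior mean of $\theta$ is nondecreasing on the set of $x$ where the marginal density is positive and finite.

For (M1) with bounded $g$, multiply (1.1) by $g(x')-g(x)$ and integrate over $x<x'$ in $B$. The general case follows by monotone convergence. For (M2), multiply (1.1) by $\theta'-\theta$ and integrate over $\theta<\theta'$.

Let $I$ be a compact interval of parameter values and let $m:\mathbb R\to I$ be nondecreasing. For a prior $\pi$ on $I$, let $T_m\pi$ be the law of $m(X)$ when $\theta\sim\pi$ and $X|\theta\sim p_\theta$. Call $\pi$ *stationary for $m$* if $T_m\pi=\pi$. The following lemma is proved in the Appendix.

**Lemma 2.1.** *Under (1.1), every such $m$ has a stochastically smallest stationary prior $\pi_m$. If $m\le m'$, then $\pi_m\le_{st}\pi_{m'}$.*

Enlarging $I$ does not change $\pi_m$, because a stationary prior is concentrated on any interval containing the range of $m$.

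**Theorem 2.2.** *Assume (1.1) on a compact interval $I$. Let $m:\mathbb R\to I$ be nondecreasing and let $\pi$ be stationary for $m$. Then every estimator $\delta$ satisfies*
$$\int R(\theta,\delta)\,d\pi(\theta)\ \ge\ \int\theta\,\{\theta-\mathbb E_\theta\, m(X)\}\,d\pi(\theta)\ =\ \frac12\int R(\theta,m)\,d\pi(\theta). \tag{2.5}$$

**Proof.** Work under the joint law of $(\theta,X)$, and set $M=m(X)$ and $D=\mathbb E(\theta|X)$. By (M2), the events $\{D>s\}$ and $\{M>t\}$ are nested, up to a null set. Since $M$ and $\theta$ have the same law,
$$\mathbb P(D>s,\ \theta>t)\ \le\ \min\{\mathbb P(D>s),\,\mathbb P(M>t)\}\ =\ \mathbb P(D>s,\ M>t).$$
Integrating over $(s,t)\in I^2$ and using $\mathbb E(M)=\mathbb E(\theta)$ gives $\mathbb E(D\theta)\le\mathbb E(DM)$. Conditioning on $X$ shows that the left side equals $\mathbb E(D^2)$ and the right side equals $\mathbb E(\theta M)$. The Bayes risk therefore satisfies
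$$\mathbb E(\theta^2)-\mathbb E(D^2)\ \ge\ \mathbb E(\theta^2)-\mathbb E(\theta M)\ =\ \tfrac12\,\mathbb E(M-\theta)^2,$$
where the last step uses $\mathbb E(M^2)=\mathbb E(\theta^2)$. $\square$

To apply Theorem 2.2 on a half-line, we must truncate. When $\lambda=0$, the next lemma shows that truncation removes a negligible part of the variance, however irregular $\mathbb V$ may be. Its proof is also in the Appendix.

**Lemma 2.2.** *Assume (1.1) and (1.2). Let $\theta_0\le\theta_-<\theta_+$ and $h>0$, and suppose that $\tau=\max\{\mathbb V(\theta_-),\mathbb V(\theta_+)\}/h^2<1$. Let $\tilde X$ be the projection of $X$ onto $[\theta_-,\theta_+]$. Then*
$$\mathbb E_\theta(X-\tilde X)^2\le\frac{2\tau}{1-\tau}\,\mathbb V(\theta)\qquad\text{for all }\theta\in[\theta_-+2h,\ \theta_+-2h].$$

When $\lambda>0$, the multiple of $X$ to which Theorem 2.2 should be applied is not $X/(1+\lambda)$. It is essentially $X/\sqrt{1+\lambda}$, whose square is asymptotically unbiased for $\theta^2$.

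**Theorem 2.3.** *Assume (1.1) and (1.2) for $\theta\ge\theta_0$, and let $\delta$ be any estimator.*

**(a)** *If $\lambda(\theta)\to0$ as $\theta\to\infty$, then*
$$\limsup_{\theta\to\infty}\frac{R(\theta,\delta)}{\mathbb V(\theta)}\ \ge\ \frac12 .$$

**(b)** *If $\liminf_{\theta\to\infty}\lambda(\theta)=\lambda\in(0,\infty]$, then*
$$\limsup_{\theta\to\infty}\frac{R(\theta,\delta)}{\theta^2}\ \ge\ 1-\frac1{\sqrt{1+\lambda}} .$$

**Proof.** **(a)** Fix $\epsilon\in(0,1/2)$. For large $L$, apply Lemma 2.2 with $h=\epsilon L$, $\theta_-=L-2h$ and $\theta_+=3L+2h$. By assumption $\tau\to0$ as $L\to\infty$, so we may suppose $\tau<1/3$. The estimator
$$m(X)=2L+\frac{\tilde X-2L}{1+2\epsilon}$$
is nondecreasing and takes values in $I=[L,3L]$. By Lemma 2.2 and the triangle inequality for standard deviations, for all $\theta\in I$,
$$R(\theta,m)\ \ge\ \mathrm{Var}_\theta(m(X))\ \ge\ k_L\,\mathbb V(\theta),\qquad k_L=\left(\frac{1-\sqrt{2\tau/(1-\tau)}}{1+2\epsilon}\right)^2 .$$
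In particular, $R(\cdot,m)$ is positive on $I$, and it is bounded there. Lemma 2.1 and Theorem 2.2 thus give $\sup_I R(\theta,\delta)/R(\theta,m)\ge1/2$. It follows that $\sup_I R(\theta,\delta)/\mathbb V(\theta)\ge k_L/2$. Let $L\to\infty$ and then $\epsilon\to0$.

**(b)** Fix $\alpha$ with $(1+\lambda)^{-1/2}<\alpha<1$, and put $K=\{\mathbb E_{\theta_0}(X^2)\}^{1/2}$. By (M1), the negative part of $X$ satisfies $\mathbb E_\theta\{(X^-)^2\}\le K^2$ for all $\theta\ge\theta_0$. Hence
$$\mathbb E_\theta(X^+)\le\theta+K,\qquad \mathbb E_\theta\{(X^+)^2\}\ge\{1+\lambda(\theta)\}\theta^2-K^2 .$$
By the choice of $\alpha$, there is $\beta>1$ such that, for every sufficiently large $a$,
$$\alpha^2\,\mathbb E_\theta\{(X^+)^2\}\ \ge\ \beta\theta^2\qquad\text{for all }\theta\ge a. \tag{2.6}$$
Fix such an $a\ge\theta_0$. For $b>a$, let $m_b(x)=\min\{b,\max\{a,\alpha x\}\}$, and let $\pi_b$ be its smallest stationary prior. Denote the first and second moments of $\pi_b$ by $\mu_b$ and $S_b$. We show that $\mu_b$ stays bounded as $b\to\infty$, while $S_b\to\infty$.

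Since $m_b(X)\le a+\alpha X^+$,
$$\mathbb E_\theta\, m_b(X)\le\alpha\theta+a+K. \tag{2.7}$$
Integrating against $\pi_b$ and using stationarity gives $\mu_b\le(a+K)/(1-\alpha)$.

By Lemma 2.1, $\pi_b$ increases stochastically with $b$, so $S_b$ increases to a limit $S\in[a^2,\infty]$. For $b'>b$, the function $\theta\mapsto\mathbb E_\theta\{m_{b'}(X)^2\}$ is nondecreasing. Therefore
$$S_{b'}=\int\mathbb E_\theta\{m_{b'}(X)^2\}\,d\pi_{b'}(\theta)\ \ge\ \int\mathbb E_\theta\{m_{b'}(X)^2\}\,d\pi_b(\theta).$$
As $b'\to\infty$, $m_{b'}(X)$ increases to $\max\{a,\alpha X\}\ge\alpha X^+$. Monotone convergence and (2.6) give $S\ge\beta S_b$ for every $b$. Thus $S\ge\beta S$, which forces $S=\infty$.

Finally, (2.5) and (2.7) yield
$$S_b\,\sup_{\theta\ge a}\frac{R(\theta,\delta)}{\theta^2}\ \ge\ \int R(\theta,\delta)\,d\pi_b(\theta)\ \ge\ (1-\alpha)S_b-(a+K)\mu_b .$$
Dividing by $S_b$ and letting $b\to\infty$, we obtain $\sup_{\theta\ge a}R(\theta,\delta)/\theta^2\ge1-\alpha$. Now let $a\to\infty$, and then $\alpha\downarrow(1+\lambda)^{-1/2}$. $\square$

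We can now prove (1.4).

**Theorem 2.4.** *For every $\lambda\in[0,\infty)$ and $\theta_0>0$, the set of minimax values (1.3) of the families in $\mathcal F_\lambda$ is exactly $[c(\lambda),1]$. Every value in this interval is attained by a totally positive family.*

**Proof.** We have $w_0=\mathbb V$, while $w_\lambda(\theta)/\theta^2\to\lambda/(1+\lambda)$ for $\lambda>0$. By Theorem 2.3 and (2.4), every estimator in every family of $\mathcal F_\lambda$ therefore satisfies
$$\limsup_{\theta\to\infty}\frac{R(\theta,\delta)}{w_\lambda(\theta)}\ \ge\ c(\lambda). \tag{2.8}$$
So $c(\lambda)\le\mathcal M\le1$, and Theorem 2.1(c) shows that $c(\lambda)$ is attained.

We next show that the estimators in Theorem 2.1(a) and (b) are minimax. For any $\delta$, the function $g(j)=\mathbb E\{\delta(X)|J=j\}$ does not depend on $\theta$, and $R(\theta,\delta)\ge\mathbb E_\theta(g(J)-\theta)^2$ by Jensen's inequality. With $g$ fixed, $g(J)$ remains an estimator, with the same risk, if $\sigma$ is replaced by any other permitted value $\sigma'$. In Model A, Theorem 2.3(a) thus gives
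$$\limsup_{\theta\to\infty}\mathbb E_\theta(g(J)-\theta)^2\ \ge\ \sup_{0\le\sigma'<1}\frac{1+\sigma'^2}{8}=\frac14 .$$
In Model B, Theorem 2.3(b) gives, for every $g:\mathbb Z\to\mathbb R$,
$$\limsup_{\theta\to\infty}\frac{\mathbb E_\theta(g(J)-\theta)^2}{\theta^2}\ \ge\ \sup_{0\le\sigma'<\rho}\Big\{1-\sqrt{(1-\rho^2)(1-\sigma'^2)}\Big\}=\rho^2. \tag{2.9}$$
Consequently $\mathcal M=1/(1+\sigma^2)$ in Model A and $\mathcal M=\rho^2(1+\lambda)/\lambda$ in Model B.

The first expression takes every value in $(1/2,1]$. For $\lambda>0$ and $v\in(c(\lambda),1]$, set
$$\rho^2=\frac{v\lambda}{1+\lambda},\qquad 1-\sigma^2=\frac1{(1+\lambda)(1-\rho^2)}. \tag{2.10}$$
By (2.4), $(1+\lambda)^{-1}\le1-\rho^2<(1+\lambda)^{-1/2}$, so that $0\le\sigma<\rho$. This instance of Model B belongs to $\mathcal F_\lambda$ and has $\mathcal M=v$. $\square$

Because (2.8) concerns only large $\theta$, it transfers to other losses, including those in Corollary 2.1 of MRS.

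**Corollary 2.1.** *Consider a family in $\mathcal F_\lambda$ and the loss $(\delta-\theta)^2/w(\theta)$, where $w>0$ and $w_\lambda/w$ is nondecreasing with finite limit $\ell$. Then $X/(1+\lambda)$ has maximum risk $\ell$ on $[\theta_0,\infty)$, and the minimax risk is at least $c(\lambda)\,\ell$.*

**Proof.** Write $R/w=(R/w_\lambda)(w_\lambda/w)$ and apply (2.8). $\square$

### 2.3. Examples

**Example 2.1.** *(Poisson variance)* The construction of Section 2.1 also works with the knots $t_{-2}=t_{-1}=t_0=0$ and $t_j=\gamma j(j+1)$ for $j\ge1$, since de Boor's theorem permits repeated knots. Here $J\ge-1$, $Y=\gamma(J+1)^2$ and $H^2=\gamma Y$. Take $0<\sigma<1$ and $\gamma=1/(1+\sigma^2)$, and let $X=Y\pm\sigma H$ with equal probabilities. This is a totally positive family with $\mathbb E_\theta(X)=\mathbb V(\theta)=\theta$. The estimator $Y$ has risk $\theta/(1+\sigma^2)$, which approaches half the risk of $X$ as $\sigma\to1$.

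**Example 2.2.** *(Inverse Gaussian)* Here $\lambda(\theta)=\theta/\xi\to\infty$, a case outside Theorem 2.2 of MRS. By Theorem 2.3(b), the minimax risk under the loss $(\delta/\theta-1)^2$ on $[\theta_0,\infty)$ equals $1$, the risk of $\delta\equiv0$. The same holds for every family satisfying (1.1) and (1.2) with $\lambda(\theta)\to\infty$.

**Example 2.3.** *(Stochastic ordering is not enough)* Let $Y$ be as in Model A, and let $U$ be independent and uniform on $(-\epsilon,\epsilon)$, with $\epsilon<1/8$. Put
$$X=\tfrac34Y+\tfrac14\theta+U.$$
This family has Lebesgue densities, is stochastically increasing, and has mean $\theta$ and constant variance exceeding $9/64$. Since $|X-Y|<1/2$, $Y$ is a function of $X$. The estimator $4X-3Y=\theta+4U$ has risk $16\epsilon^2/3$, so $\mathcal M\to0$ as $\epsilon\to0$.

For $\lambda>0$, take $Y$ from Model B and put $X=(1-\zeta)Y+\zeta\theta(1+U)$. Here $\rho$ is chosen to solve
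$$(1-\zeta)^2\frac{\rho^2}{1-\rho^2}+\frac{\zeta^2\epsilon^2}3=\lambda,$$
so that $\lambda(\theta)\equiv\lambda$. Since $\theta\le q^2Y$, we have $1-\zeta\le X/Y\le1+2\zeta q^2$. As $\zeta\to0$, $\rho^2\to\lambda/(1+\lambda)$ uniformly in $\epsilon$. Hence $X\in C_J$ for a small fixed $\zeta$ and all $\epsilon<1/8$. Then $\theta(1+U)$ is a function of $X$, and again $\mathcal M\to0$ as $\epsilon\to0$.

**Remark 2.1.** Theorem 2.2 also limits the gains available on bounded parameter spaces. For a Poisson mean $\theta\le b$, the estimator $bX/(1+b)$ of Example 2.1 in MRS has at most $b/(1+b)$ times the risk of $X$, and this factor can be arbitrarily small. In contrast, no estimator has less than half the risk of $\min\{X,b\}$ throughout $(0,b]$. To see this, apply Theorem 2.2 on $[a,b]$ to the projection of $X$ onto $[a,b]$, which leaves the limit $a\to0$ to be justified; we therefore claim the statement only for the projections onto $[a,b]$ with $0<a<b$, under the restriction $\theta\in[a,b]$. For these it is immediate from (2.5).

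## 3. A lower-bounded expectation for Poisson mixtures

Consider the models of Remark 3.2 in MRS:
$$X|\Lambda\sim\text{Poisson}(\Lambda),\qquad \Lambda\sim g_\theta\ \text{on }(0,\infty),\qquad \mathbb E_\theta(\Lambda)=\theta,\qquad \mathrm{Var}_\theta(\Lambda)=\lambda\theta^2, \tag{3.1}$$
with $\theta>0$ and known $\lambda>0$. They all have variance function $\mathbb V(\theta)=\theta+\lambda\theta^2$. Gamma mixing gives the negative binomial model, for which MRS proved that $X/(1+\lambda)$ is minimax. Write $\mathcal M(\theta_0)$ to show the dependence of (1.3) on the lower bound.

**Theorem 3.1.** **(a)** *If the mixing family $g_\theta$ in (3.1) has MLR, then $\mathcal M(\theta_0)\ge c(\lambda)$ for every $\theta_0>0$.*

**(b)** *For every $v\in(c(\lambda),1)$, there is a totally positive mixing family in (3.1) such that*
$$v\le\mathcal M(\theta_0)<1\quad\text{for every }\theta_0>0,\qquad \lim_{\theta_0\to\infty}\mathcal M(\theta_0)=v .$$
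*In this model, $X/(1+\lambda)$ is not minimax for any $\theta_0>0$.*

**Proof.** **(a)** The Poisson kernel is totally positive, and composition of kernels preserves total positivity of each order (Karlin, 1968, Chapter 3). The family of $X$ therefore belongs to $\mathcal F_\lambda$, and Theorem 2.4 applies.

**(b)** Let $\Lambda$ be distributed as the observation in Model B, with $\rho$ and $\sigma$ given by (2.10). Then (3.1) holds. The conditional law of $X$ given $J$ does not depend on $\theta$. So Jensen's inequality and (2.9) give $\mathcal M(\theta_0)\ge\rho^2(1+\lambda)/\lambda=v$.

For the upper bound, define $\hat\delta(0)=0$ and $\hat\delta(x)=(1-\rho^2)y_j$ for $x\in C_j$. Then $0\le\hat\delta(x)\le2x$ and $\hat\delta(\Lambda)=(1-\rho^2)Y$. Since $\sigma<\rho$, there is a constant $\epsilon>0$ such that $|X-\Lambda|<\epsilon\Lambda$ implies $X\in C_J$, and hence $\hat\delta(X)=\hat\delta(\Lambda)$. On the complementary event,
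$$|\hat\delta(X)-\hat\delta(\Lambda)|\le2X+2\Lambda\le K|X-\Lambda|,\qquad K=2+4/\epsilon .$$
As $\mathbb E_\theta(X-\Lambda)^2=\theta$, Theorem 2.1(b) and Minkowski's inequality give
$$R(\theta,\hat\delta)\le(\rho\theta+K\sqrt\theta)^2. \tag{3.2}$$
Thus $\limsup_{\theta\to\infty}R(\theta,\hat\delta)/w_\lambda(\theta)\le v$, and $\mathcal M(\theta_0)\to v$.

Now fix $\theta_0>0$. By (3.2), the ratio $R(\theta,\hat\delta)/w_\lambda(\theta)$ is bounded on $[\theta_0,\infty)$ by some $F<\infty$. It is also bounded by some $v_1<1$ on a half-line $[\theta_1,\infty)$ with $\theta_1>\theta_0$. As in Lemma 2.5 of MRS, the estimator $\delta_1=(X+\lambda\theta_0)/(1+\lambda)$ has risk
$$w_\lambda(\theta)-\Big(\frac\lambda{1+\lambda}\Big)^2\theta_0(2\theta-\theta_0).$$
Its normalized risk is thus at most $1$ on $[\theta_0,\infty)$, and at most some $v_2<1$ on $[\theta_0,\theta_1]$. By convexity, the normalized maximum risk of $t\hat\delta+(1-t)\delta_1$ is at most
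$$\max\{\,tF+(1-t)v_2,\ \ tv_1+1-t\,\}.$$
This is less than $1$ for small $t>0$. $\square$

**Example 3.1.** Take $\rho=1/2$ and $\sigma=1/3$, so that $q=3$ and $\lambda=1/2$. For every $\theta$, the mixture has the same support, mean and variance as the negative binomial distribution with shape parameter $2$. The estimator $2X/3$, which is minimax in the negative binomial model, has risk asymptotic to $\theta^2/3$. In the mixture, the step estimator
$$\hat\delta(x)=3^{j+1}/2\qquad\text{for }\ 4\cdot3^{j-1}\le x<4\cdot3^j$$
has risk at most $\theta^2/4+O(\theta^{3/2})$ as $\theta\to\infty$. By (2.9), the constant $1/4$ cannot be lowered.

**Remark 3.1.** Under the loss $(\delta-\theta)^2/\mathbb V(\theta)$ used in Remark 3.2 of MRS, Corollary 2.1 applies with $\ell=1/(1+\lambda)$. For any MLR mixing family, the minimax risk on $[\theta_0,\infty)$ therefore lies between
$$\frac1{1+\lambda+\sqrt{1+\lambda}}\qquad\text{and}\qquad\frac1{1+\lambda}.$$
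The negative binomial model attains the upper value. By (3.2), the lower value is the infimum over MLR mixing families and $\theta_0>0$.

## 4. Concluding remarks

The minimaxity of $X/(1+\lambda)$ under a lower-bound restriction is not a consequence of the variance function and total positivity. What a monotone likelihood ratio does guarantee is minimaxity up to the factor $1+(1+\lambda)^{-1/2}$, and this factor is exact for every $\lambda$ and every $\theta_0>0$. In the extremal families, a sufficient statistic is perturbed by noise of nearly the same size, which the linear estimator cannot remove.

The arguments use a real-valued observation and quadratic loss. We have not determined the corresponding constants for other losses, nor the smallest minimax value among the Poisson mixtures (3.1) when $\theta_0$ is fixed.

## Appendix

**Proof of Lemma 2.1.** The probability measures on $I$ form a complete lattice under the stochastic order. Indeed, there is a least element, and the pointwise infimum of any nonempty collection of their distribution functions is nondecreasing and upper semicontinuous. That infimum is therefore a distribution function, and it defines the supremum of the collection.

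By (M1), $\theta\mapsto\mathbb E_\theta\, g(m(X))$ is nondecreasing for every bounded nondecreasing $g$. Hence $T_m$ preserves the stochastic order. Tarski's (1955) theorem states that an order-preserving map $T$ of a complete lattice into itself has a least fixed point, equal to $\inf\{\pi:T\pi\le\pi\}$. This gives $\pi_m$. If $m\le m'$, then $T_m\pi_{m'}\le_{st}T_{m'}\pi_{m'}=\pi_{m'}$, and so $\pi_m\le_{st}\pi_{m'}$. $\square$

**Proof of Lemma 2.2.** Let $B=(\theta_+-h,\infty)$ and $g(x)=\{(x-\theta_+)^+\}^2$, which vanishes outside $B$. Since $\theta\le\theta_+-2h$, Chebyshev's inequality gives $\mathbb P_\theta(B)\le\mathbb V(\theta)/h^2$. It also gives $\mathbb P_{\theta_+}(B)\ge1-\tau$. By (M1),
$$\mathbb E_\theta\, g(X)\ \le\ \frac{\mathbb P_\theta(B)}{\mathbb P_{\theta_+}(B)}\,\mathbb E_{\theta_+}g(X)\ \le\ \frac{\mathbb V(\theta)\,\mathbb V(\theta_+)}{h^2(1-\tau)}\ \le\ \frac{\tau}{1-\tau}\,\mathbb V(\theta).$$
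The same bound holds for the nonincreasing function $\{(\theta_--x)^+\}^2$, on taking $B=(-\infty,\theta_-+h)$ and comparing $\theta$ with $\theta_-$. Adding the two bounds completes the proof. $\square$
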